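# Size, power and optimality of the KLM test in short panel vector autoregressions with unit roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun and Kleibergen (2022) show that, in a highly persistent scalar panel autoregression, the KLM test is as powerful as the best weighted average of certain robust moments. We extend this theorem to first-order panel vector autoregressions with $m$ variables, $T\ge4$ periods and any number $r$ of driftless random walks. The errors are independent over time and asymptotically homoskedastic. When $m\ge2$ and $r\ge1$, the usual Ahn–Schmidt and system moments must be supplemented by symmetry conditions. Exactly $r(r+1)/2$ directions are then identified only at second order. Under regularity conditions, which for the system moments include a large initial variance, the KLM statistic retains the entire non-centrality of the moments with $m^2$ degrees of freedom. For hypotheses on the stationary side of the unit roots, it is optimal in Wald's sense among all tests that are valid under the moment conditions, and most powerful unbiased if $m=1$. In the scalar model with a root $1+o(N^{-1/2})$, the limit found by Bun and Kleibergen for the system moments needs an initial variance of larger order than $N^{3/4}$, instead of $N$. This exponent cannot be lowered.

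JEL codes: C12, C23, C26, C33

## 1. Introduction

Short dynamic panels are usually analyzed by the Generalized Method of Moments (GMM). The building blocks are the difference (Dif) moments of Holtz-Eakin et al. (1988) and Arellano and Bond (1991), the level (Lev) moments of Arellano and Bover (1995) and Blundell and Bond (1998), and the non-linear (NL) moments of Ahn and Schmidt (1995). Dif and NL together form the AS moments. Dif and Lev together form the system (Sys) moments.

Bun and Kleibergen (2022), henceforth BK, study the KLM test of Kleibergen (2005) with these moments in the scalar first-order model. Their main result, Theorem 6 in the arXiv version, assumes homoskedastic errors, a true root within $N^{-\tau}$ of one for some $\tau>1/2$, and an initial variance of larger order than the number of individuals $N$. It states that the KLM test of $\theta=1-\kappa N^{-1/4}$ is as powerful as the Anderson–Rubin test based on the best weighted average of the robust moments, which involve differenced data only. BK leave open the case of several endogenous variables. They also remark that it is unclear how to establish optimality of the Neyman–Pearson kind.

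This paper addresses both questions for the first-order panel vector autoregression (VAR) with $m$ variables and any fixed $T\ge4$. The power results assume independent errors whose covariance matrix is constant over time up to $o(N^{-1/4})$. The limiting coefficient matrix is arbitrary, so cointegration is covered.

The direct matrix analogue of BK's theorem cannot deliver optimality. With $r$ driftless random walks, the Jacobian of the AS moments loses at least $mr$ ranks. We add $m(m-1)/2$ moments, which express that the second moment matrix of the individual effects is symmetric. The deficiency then falls to exactly $r(r+1)/2$, and the remaining directions are identified at second order.

Our main result, Theorem 4, gives the behavior of the KLM statistic with the completed moments along arbitrary sequences of hypotheses that approach the truth. The statistic keeps the full non-centrality of the moments and has $m^2$ degrees of freedom, although different directions are learned at different rates. For the Sys moments we require a large initial variance and hypotheses that are not too close to a unit root. For hypotheses that lie on the stationary side of the unit roots at distance of order $N^{-1/4}$, Theorem 5 compares the KLM test with all tests that are valid under the moment conditions. It has best constant power in the sense of Wald (1943), and it is most powerful unbiased when $m=1$.

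The hypotheses are also weaker in BK's own model. The condition $\tau>1/2$ becomes $\tau>1/4$. Alternatively, if $\tau>1/2$ is kept, the AS moments need no condition on the initial variance, and the Sys moments need only a variance of larger order than $N^{3/4}$. Theorem 6 derives the limit at order $N^{3/4}$, which in general is no longer a non-central $\chi^2$.

Second-order identification in the scalar model is discussed by Kruiniger (2013) and Alvarez and Arellano (2022). Dovonon and Renault (2013) and Dovonon et al. (2020) treat it in general GMM models. The closest successor to BK is Kruiniger (2026). He proves a counterpart of their theorem for a quasi-likelihood score test in the scalar model, with an explicit non-centrality when the errors are normal and homoskedasticity is imposed. Binder et al. (2005) and Juodis (2018) study estimation of short panel VARs. Their likelihoods impose symmetry automatically, so the restriction itself is not new. What we add is its effect on rates and on GMM tests. Andrews et al. (2026) construct uniformly valid projection intervals for a dynamic equation with predetermined regressors, using different moments. Andrews and Guggenberger (2017) establish the uniform size of the KLM test over a parameter space that restricts the variance of the sample Jacobian. Our size result uses a different argument, based on polynomials, and a primitive condition on the data.

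Section 2 sets out the model and the tests. Section 3 treats identification, Section 4 contains the results on the KLM test, and Section 5 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Frobenius norm, $P_A$ for the orthogonal projection on the range of $A$, and $S\succ0$ for positive definiteness. The notation $a_N\asymp b_N$ means that $a_N/b_N$ is eventually bounded away from zero and infinity. The $\chi^2$ distribution with non-centrality $\delta$ and $p$ degrees of freedom is $\chi^2(\delta,p)$.

## 2. Identification robust GMM inference for panel vector autoregressions

### 2.1 Model and moment conditions

We observe $m$-vectors $y_{i1},\dots,y_{iT}$, with $T\ge4$, generated by

$$
y_{it}=c_i+\Theta_0y_{i,t-1}+u_{it},\qquad i=1,\dots,N,\quad t=2,\dots,T. \tag{1}
$$

Individuals are i.i.d. Their distribution $P_N$, including $\Theta_0$, may depend on $N$. We mostly drop the index $i$. With $e_t=y_t-\Theta y_{t-1}$, the moment functions are the elements of

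$$
\begin{array}{lll}
\text{Dif:}&\Delta e_t\,y_j', & 1\le j\le t-2,\quad 3\le t\le T,\\
\text{Lev:}&e_t\,\Delta y_{t-1}', & 3\le t\le T,\\
\text{NL:}&e_t\,\Delta e_{t-1}', & 4\le t\le T,\\
\text{Sym:}&e_3e_2'-e_2e_3', & \text{elements below the diagonal.}
\end{array}
$$

Suppose that the errors are uncorrelated over time and orthogonal to $(c,y_1)$. Then Dif and NL have mean zero at $\Theta_0$. So does Sym, because $E[e_3e_2']=E[cc']$. The Lev moments also require $E[c\,\Delta y_2']=0$, which follows from mean stationarity.

We write AS⁺ and Sys⁺ for the AS and Sys moments supplemented by Sym. For $m=1$ nothing is added. The Sys and Sys⁺ moments are considered only at values of $\Theta$ for which $\Pi=I-\Theta$ is nonsingular.

### 2.2 Test statistics

Let $f_i(\Theta)$ be the $k$-vector of moment functions in use. For an $m\times m$ matrix $b$, let $q_i[b]$ be the derivative of $f_i(\Theta-\epsilon b)$ at $\epsilon=0$. Sample means are written $f_N$ and $q_N$, covariance matrices $V$, and centered sample covariance matrices $\hat V$. Define

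$$
\hat D_N[b]=q_N[b]-\hat V_{q[b]f}\hat V_{ff}^{-1}f_N ,
$$

and regard $\hat D_N$ as a $k\times m^2$ matrix. The statistics of Stock and Wright (2000) and Kleibergen (2005) for $H_0:\Theta=\Theta_N^*$ are

$$
\text{GMM-AR}=Nf_N'\hat V_{ff}^{-1}f_N,\qquad
\text{KLM}=N\big\|P_{\hat V_{ff}^{-1/2}\hat D_N}\hat V_{ff}^{-1/2}f_N\big\|^2,
$$

with everything evaluated at $\Theta_N^*$. The KLM test of level $\alpha$ uses the $\chi^2(0,m^2)$ critical value. The non-centrality of the full set of moments is

$$
\delta_N=N\,E[f(\Theta_N^*)]'\,V_{ff}^{-1}\,E[f(\Theta_N^*)]. \tag{2}
$$

## 3. Identification from the completed moment conditions

We first separate the initial observation from the differenced data. Suppose $E[y_1y_1']$ is finite and nonsingular, and put

$$
h_N=(E[y_1y_1'])^{-1/2},\qquad \xi=h_Ny_1,\qquad z_t=y_t-y_1,\qquad w_t=z_t-\Theta z_{t-1}.
$$

Consider four blocks of moment functions:

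$$
\begin{array}{lll}
f^{\rm I}:&(w_t-w_2)\xi', & 3\le t\le T,\\
f^{\rm R}:&w_tw_s'-w_3w_2', & 2\le s<t\le T,\quad (t,s)\neq(3,2),\\
f^{\rm S}:&w_3w_2'-w_2w_3', & \text{elements below the diagonal,}\\
f^{\rm L}:&\xi w_2'+h_N\Pi^{-1}w_3w_2'.&
\end{array}
$$

Blocks R and S use differenced data only. Following BK, we call them the robust moments. We write $\delta_N^{rob}$ for (2) computed from these two blocks.

**Theorem 1 (Representation).** *Multiplication by a nonrandom, nonsingular matrix that is smooth in $\Theta$ turns AS into blocks (I, R), AS⁺ into (I, R, S), Sys into (I, R, L) and Sys⁺ into (I, R, S, L). This leaves GMM-AR, KLM and $\delta_N$ unchanged.*

**Proof.** See the Appendix. ∎

The representation is exact, and from now on $f$ denotes the moments in this form. They are linear in $\zeta=\mathrm{vech}(xx')$, where $x=(\xi',z_2',\dots,z_T')'$. Define also $v=c-(I-\Theta_0)y_1$, so that $z_t=\Theta_0z_{t-1}+v+u_t$.

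**Assumption 1.**

**a.** *$E[y_1y_1']$ is finite and nonsingular for each $N$, and $\|x\|^4$ is uniformly integrable over $N$.*

**b.** *The smallest eigenvalue of $\mathrm{var}(\zeta)$ is bounded away from zero.*

**Assumption 2.**

**a.** *The vectors $u_2,\dots,u_T$ and $(c',y_1')'$ are mutually independent, and $E[u_t]=0$.*

**b.** *There are matrices $\bar\Theta$, $\Sigma\succ0$, $\Omega$ and $\Gamma$ such that, for $t=2,\dots,T$,*

$$
\big(\Theta_0,\ E[u_tu_t'],\ E[vv'],\ E[v\xi']\big)=(\bar\Theta,\Sigma,\Omega,\Gamma)+o(N^{-1/4}).
$$

Neither assumption restricts the scale of $y_1$. Assumption 1b holds, for example, if $x$ is normal with a covariance matrix bounded away from singularity. It is used only where stated.

Let the $r$ columns of $W$ be a basis of $\{a:a'\bar\Theta=a',\ \Omega a=0\}$, normalized by $W'\Sigma W=I_r$. In the limit, $W'y_t$ collects the driftless random walks of the system. The case $r=0$ is allowed. For symmetric $r\times r$ matrices $S$, put

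$$
A(S)=\Sigma WSW',\qquad \mathcal A=\{A(S):S=S'\}.
$$

The mean of blocks (I, R, S) at $\Theta=\Theta_0-B$ has the form $J_N(B)+H_N(B,B)$, with $J_N$ linear and $H_N$ symmetric bilinear. The coefficients are polynomials in the quantities of Assumption 2b. Hence $(J_N,H_N)=(J,H)+o(N^{-1/4})$ for limits $J$ and $H$.

For symmetric $Q$, let $\Lambda(Q)$ be the moment vector whose $(t,s)$ part in block R is $(s-2)\Sigma WQW'\Sigma$ and whose other blocks are zero.

**Theorem 2 (Identification).** *Let Assumptions 1a and 2 hold.*

**a.** *$J(A(S))=0$ and $2H(A(S),A(\tilde S))=\Lambda(S\tilde S+\tilde SS)$.*

**b.** *If the robust blocks of $J(B)+\Lambda(Q)$ vanish, then $Q=0$ and $B\in\mathcal A$. In particular, $\ker J=\mathcal A$, which has dimension $r(r+1)/2$.*

**c.** *If $T\ge5$ or $\Omega=0$, the robust blocks of $J(B)+H(B,B)$ vanish only at $B=0$.*

**d.** *Blocks I and R of $J(UW')$ vanish for every $m\times r$ matrix $U$.*

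**Proof.** See the Appendix. ∎

Parts a and b show that driftless random walks are the only source of first-order underidentification, and that second-order identification always holds. Part c is a global statement. Part d shows that without Sym the rank deficiency is at least $mr$. This exceeds $r(r+1)/2$ as soon as a system of two or more variables contains one such random walk.

## 4. The KLM test and the robust moments

### 4.1 Size

**Theorem 3.** *Let Assumptions 1a and 1b hold. For each of AS, Sys, AS⁺ and Sys⁺, and for every sequence $\Theta_N^*$ with $E[f(\Theta_N^*)]=0$, we have $\mathrm{KLM}\to_d\chi^2(0,m^2)$.*

**Proof.** See the Appendix. ∎

No identification condition is needed, and Assumption 2 is not used. Since the sequence $P_N$ is arbitrary, the test is uniformly asymptotically similar over any class of null distributions on which Assumption 1 holds uniformly.

### 4.2 Large sample power

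For the Sys⁺ moments we use a matrix version of BK's conditions.

**Assumption 3.** *$E[c\,\Delta y_2']=0$, the matrix $K_N=E[y_2\Delta y_2']$ is bounded, $\sqrt N\|h_N\|\to0$, and $\|(I-\Theta_N^*)^{-1}\|=O(N^{1/4})$.*

Decompose the distance between the truth and the hypothesis as

$$
B_N=\Theta_0-\Theta_N^*=A(S_N)+C_N,\qquad C_N\in\mathcal A^\perp .
$$

When $N^{1/4}S_N$ has a positive definite limit, we say that the hypothesis is on the stationary side of the unit roots. This is the counterpart of $\kappa>0$ in the scalar model. For such hypotheses with $C_N=O(N^{-1/2})$, the last condition of Assumption 3 is equivalent to the I(1) condition

$$
\operatorname{rank}(I-\bar\Theta)=\operatorname{rank}\big((I-\bar\Theta)^2\big)=m-r, \tag{3}
$$

as the proof of Theorem 5 shows.

**Theorem 4 (Main theorem).** *Let Assumptions 1a and 2 hold, and let $B_N\to0$. Use the AS⁺ moments, or the Sys⁺ moments under Assumption 3.*

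**a.** *We have*

$$
1+\delta_N\asymp1+N\|C_N\|^2+N\|S_N\|^4 .
$$

*If $\Gamma=0$, which Assumption 3 implies, then $\delta_N=\delta_N^{rob}+o(1+\delta_N)$.*

**b.** *If $\delta_N\to\infty$, then $\mathrm{KLM}/\delta_N\to_p1$.*

**c.** *Let $\delta_N\to\delta<\infty$. If $N^{1/4}S_N$ has a positive definite limit, or if Assumption 1b holds, then*

$$
\mathrm{KLM}\to_d\chi^2(\delta,m^2).
$$

**Proof.** See the Appendix. ∎

The mechanism is Euler's identity for homogeneous functions. To leading order, the mean of the moments is linear in $C_N$ and quadratic in $S_N$. It therefore equals its own derivative in the direction $C_N+A(S_N)/2$, and projecting on the Jacobian loses none of it.

When all variables are random walks, the non-centrality has a closed form. Put

$$
n_T=\frac{(T-1)(T-2)}2,\qquad c_T=\frac{T(T-1)(T-2)(T-3)}{36}.
$$

**Corollary 1.** *In Theorem 4, let $\bar\Theta=I$ and $\Omega=0$. Let $B_+$ and $B_-$ be the symmetric and skew-symmetric parts of $\Sigma^{-1/2}B_N\Sigma^{1/2}$. Then*

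$$
\delta_N=N\big(n_T\|B_-\|^2+c_T\|B_+^2\|^2\big)+o(1+\delta_N).
$$

To recover BK's theorem, take $m=1$, homoskedastic errors, $1-\theta_0\propto N^{-\tau}$ and $\theta^*_N=1-\kappa N^{-1/4}$ with $\kappa>0$. We read their fourth moment conditions as uniform integrability, which is automatic when the standardized error components have fixed distributions. Their Assumption 1 gives

$$
E[v^2]=O(1-\theta_0),\qquad |E[v\xi]|=O\big(\min\{h_N,(1-\theta_0)^{1/2}\}\big),\qquad K_N=O(1).
$$

Theorem 4 then yields $\mathrm{KLM}\to_d\chi^2(c_T\kappa^4,1)$ in the following cases:

- for AS and Sys, when $\tau>1/4$ and $\sqrt Nh_N\to0$;
- for AS, when $\tau>1/4$ and $N^{1/4}h_N\to0$;
- for AS, when $\tau>1/2$, whatever the initial variance.

BK require both $\tau>1/2$ and $\sqrt Nh_N\to0$.

With several variables, omitting Sym costs a rate of convergence.

**Corollary 2.** *Let Assumptions 1a and 2 hold. Let $B_N=N^{-a}UW'$, where $UW'\notin\mathcal A$ and $1/4\le a<1/2$. The AS⁺ KLM test rejects with probability tending to one. The rejection probability of the AS KLM test stays bounded away from one, and it tends to $\alpha$ if $a>1/4$ and Assumption 1b holds. For $a=1/4$ and under Assumption 3, the same contrast holds between Sys⁺ and Sys.*

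### 4.3 Largest rejection frequencies among all tests

We now compare the KLM test with arbitrary tests based on the full sample. Suppose that

$$
(N^{1/4}S_N,\ N^{1/2}C_N)\to\eta^*=(S^*,C^*),\qquad S^*\succ0. \tag{4}
$$

Put $\Theta_N(\eta^*)=\Theta_N^*$. For every other $\eta=(S,C)$ with $S\succ0$ and $C\in\mathcal A^\perp$, put

$$
\Theta_N(\eta)=\Theta_0-N^{-1/4}A(S)-N^{-1/2}C .
$$

**Theorem 5 (Optimality).** *Let Assumptions 1a and 2 and condition (4) hold. Use AS⁺, or Sys⁺ under Assumption 3. Then $\delta_N$ has a finite limit $\delta$. Moreover, there are distributions $Q_{N,\eta}$, whose densities with respect to $P_N$ converge uniformly to one for each $\eta$, with the following properties.*

**a.** *Under $Q_{N,\eta}$ the moment conditions hold exactly at $\Theta_N(\eta)$, the non-centrality (2) has a limit $\delta(\eta)$, and $\mathrm{KLM}\to_d\chi^2(\delta(\eta),m^2)$.*

**b.** *Let $\phi_N$ be any tests with $\limsup E_{Q_{N,\eta^*}}\phi_N\le\alpha$. With $\Phi$ the standard normal distribution function,*

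$$
\limsup E_{P_N}\phi_N\le\Phi\big(\sqrt\delta-\Phi^{-1}(1-\alpha)\big).
$$

**c.** *Suppose in addition that one of the following holds:*

- *(i) $m=1$ and $\liminf E_{Q_{N,\eta}}\phi_N\ge\alpha$ for every $\eta\neq\eta^*$;*
- *(ii) $\lim E_{Q_{N,\eta}}\phi_N$ exists for every $\eta$ and depends on $\eta$ only through $\delta(\eta)$.*

*Then $\limsup E\phi_N$ is at most the limiting rejection probability of the KLM test, both under $P_N$ and under every $Q_{N,\eta}$.*

**Proof.** See the Appendix. ∎

Condition (i) is asymptotic unbiasedness. The tests in BK's comparison class satisfy it. Condition (ii) is Wald's criterion, under which the classical tests are optimal in strongly identified models with several parameters. Part b shows that the quartic root rate is not a defect of the KLM test: with $C^*=0$, the bound tends to $\alpha$ as $S^*\to0$.

The null hypothesis here consists of the moment conditions. Tests whose validity needs more, such as homoskedasticity or independence of the errors, are not covered.

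### 4.4 The initial variance needed by the Sys moments

For $m=1$ we can locate the point at which BK's limit breaks down.

**Theorem 6.** *Let $m=1$ and let Assumptions 1a and 2a hold, with $E[u_t^2]=\sigma^2>0$, $\theta_0=1+o(N^{-1/2})$, $E[v^4]=o(N^{-1})$ and $K_N\to K$. Suppose that*

$$
N^{3/4}\sigma^2/E[y_1^2]\to\lambda\in[0,\infty).
$$

*Let $\theta_N^*=1-\kappa N^{-1/4}$ with $\kappa>0$. Put $\delta=c_T\kappa^4$ and $\gamma=(T-1)\lambda K/(\kappa\sigma^2)$. Then the Sys KLM statistic converges in distribution to $Y^2$, where*

$$
Y\sim N\left(\sqrt\delta+\frac{\gamma^2/n_T-\gamma\kappa^2T/6}{2\sqrt\delta},\ \ 1+\frac{\gamma^2}{4n_T\delta}\right).
$$

*This limit is $\chi^2(\delta,1)$ if and only if $\lambda K=0$. If $K\ne0$ and $E[y_1^2]=o(N)$, the Sys GMM-AR statistic diverges in probability.*

**Proof.** See the Appendix. ∎

The conditions on $\theta_0$, $v$ and $K_N$ follow from BK's Assumption 1 with $\tau>1/2$. In their covariance stationary DGP 3, we have $K=\sigma^2/2$ and $E[y_1^2]\asymp N^\tau$. For this design their theorem needs $\tau>1$. Its conclusion in fact holds for $\tau>3/4$ and fails at $\tau=3/4$.

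For $3/4<\tau<1$, the KLM test still uses only the robust moments, although the GMM-AR test is consistent. So the condition on $h_N$ cannot be dropped from Theorems 4 and 5 for the Sys moments. Moreira et al. (2026) find a similar failure of the score test in instrumental variables regression.

## 5. Conclusions

Under the assumptions above, the power property that BK found for the KLM test carries over to panel VARs with any number of unit roots, provided the symmetry moments are included. For hypotheses on the stationary side, it is an optimality property in the classical sense. The AS⁺ moments deliver it whatever the scale of the initial observations, while the Sys⁺ moments need a condition on that scale.

The results concern hypotheses on the whole coefficient matrix of a first-order model, and they are asymptotic. Confidence sets for single coefficients follow by projection, but we claim no optimality for them.

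## Appendix. Proofs

### Proof of Theorem 1

Note that $e_t=w_t+\Pi y_1$, so $\Delta e_t=\Delta w_t$. Each step below is a block triangular transformation with nonsingular diagonal blocks, smooth in $\Theta$.

*Dif.* The vector $(y_1,\dots,y_{t-2})$ is such a transformation of $(\xi,w_2,\dots,w_{t-2})$. Hence Dif is equivalent to the functions $\Delta w_t\xi'$ together with

$$
w_tw_s'-w_{t-1}w_s',\qquad 2\le s\le t-2. \tag{5}
$$

Cumulating the former gives block I.

*NL.* We have $e_t\Delta e_{t-1}'=w_t\Delta w_{t-1}'+\Pi y_1\Delta w_{t-1}'$, and the last term is linear in block I. So NL can be replaced by

$$
w_tw_{t-1}'-w_tw_{t-2}',\qquad 4\le t\le T. \tag{6}
$$

The differences (5) and (6) link each pair $(t,s)\ne(3,2)$ to exactly one lexicographically earlier pair. Telescoping gives block R.

*Sym.* The matrix $e_3e_2'-e_2e_3'$ differs from $w_3w_2'-w_2w_3'$ by $\Delta w_3y_1'\Pi'-\Pi y_1\Delta w_3'$, which is linear in block I.

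*Lev.* For $t\ge4$,

$$
e_t\Delta e_{t-1}'=e_t\Delta y_{t-1}'-e_{t-1}\Delta y_{t-2}'\Theta'-\Delta e_t\Delta y_{t-2}'\Theta' .
$$

The last term is linear in Dif. So Sys is equivalent to AS together with $e_3\Delta y_2'$, and $f^{\rm L}=h_N\Pi^{-1}e_3\Delta y_2'$.

Finally, replace $f$ by $\Xi(\Theta)f$ with $\Xi$ nonsingular. Then $q[b]$ becomes $\Xi q[b]$ plus a nonrandom matrix times $f$. The second term cancels in the definition of $\hat D_N$, so $\hat D_N$ becomes $\Xi\hat D_N$. The invariance follows. ∎

### Proof of Theorem 2

All expectations are computed at the limiting parameter values. At $\Theta=\bar\Theta-B$ we have $w_t=v+u_t+Bz_{t-1}$.

**Parts a and d.** Since $W'\bar\Theta=W'$ and $W'v=0$, we have $W'z_t=\sum_{j=2}^tW'u_j$. For $B=UW'$ and $s<t$, it follows that

$$
E[Bz_{t-1}\xi']=0,\qquad E[Bz_{t-1}(v+u_s)']=B\Sigma,\qquad E[(v+u_t)z_{s-1}'B']=0 .
$$

So the part of $E[w_tw_s']$ that is linear in $B$ equals $B\Sigma$ for every pair. This proves d. If $B=A(S)$, then $B\Sigma$ is symmetric, and block S vanishes too. The formula for $H$ follows from

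$$
E[A(S)z_{t-1}z_{s-1}'A(\tilde S)']=(s-2)\Sigma WS\tilde SW'\Sigma .
$$

**Part b.** The claims in b and c are unaffected by a nonsingular linear transformation of $y_t$. We may therefore assume $\Omega+\Sigma=I$, so that $\Omega$ and $\Sigma$ commute. With $M_{ts}=E[w_tw_s']$, direct calculation gives

$$
M_{32}=\Omega+B,\qquad M_{42}=\Omega+B(\bar\Theta+\Omega),\qquad M_{43}=\Omega+B(\bar\Theta\Omega+I)+M_{42}B'.
$$

Suppose the robust blocks of $J(B)+\Lambda(Q)$ vanish. Block S and the pair $(4,2)$ give

$$
B=B',\qquad B\bar\Theta=B\Sigma. \tag{7}
$$

The pair $(4,3)$ then gives

$$
B\Sigma\Omega+\Omega B+\Sigma WQW'\Sigma=0 .
$$

Multiply by $W'$ on the left and $W$ on the right. Since $\Omega W=0$, we obtain $Q=0$.

In an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_j\in[0,1)$, what remains reads $B_{ij}\{(1-\omega_j)\omega_j+\omega_i\}=0$. So $B_{ij}=0$ whenever $\omega_j>0$, that is, $B\Omega=0$. By (7), $B\bar\Theta=B$. The rows of the symmetric matrix $B$ thus lie in the span of $W$, and $B=WSW'$ with $S$ symmetric. Because $\Sigma W=W$, this is $A(S)$.

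**Part c.** If the robust blocks of $J(B)+H(B,B)$ vanish, all $M_{ts}$ equal the symmetric matrix $\Omega+B$. Then (7) holds again, and $M_{43}=M_{32}$ gives

$$
B\Sigma\Omega+\Omega B+B^2=0. \tag{8}
$$

It suffices to show $B\Omega=0$, for then $B^2=0$, and $B=0$ by symmetry. This is immediate if $\Omega=0$. If $T\ge5$, use

$$
M_{52}=\Omega+B(\bar\Theta^2+\bar\Theta\Omega+\Omega),\qquad
M_{53}=\Omega+B(\bar\Theta^2\Omega+\bar\Theta+\Omega)+M_{52}B'.
$$

From $M_{52}=M_{32}$ and (7) we get $B\bar\Theta^2=B\Sigma^2$. Hence

$$
0=M_{53}-M_{43}=B(\Sigma^2-\Sigma)\Omega=-B\Sigma\Omega^2 .
$$

The matrices $\Sigma\Omega^2$ and $\Omega$ have the same range, so $B\Omega=0$. ∎

### Lemma 1

*Let Assumptions 1a and 1b hold. Take any of the four sets of moments and any $\Theta_N^*$ with $\delta_N\to\delta<\infty$. Suppose there are nonrandom matrices $b_N$ such that*

$$
\sqrt N\,V_{ff}^{-1/2}\big(\hat D_N[b_N]-E[f]\big)\to_p0. \tag{9}
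$$

*Then $\mathrm{KLM}\to_d\chi^2(\delta,m^2)$.*

**Proof.** Let $p=m^2$ and $V_\zeta=\mathrm{var}(\zeta)$. Write $f=F_N\zeta$ and $q=G_N(\zeta)$, where $G_N$ is a linear map into the $k\times p$ matrices. It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

*Step 1: ranks.* The vector $(\xi,w_2,\dots,w_T)$ is a nonsingular transformation of $x$. An arbitrary point of the linear space in which $\zeta$ lies can therefore be specified by assigning formal values to the products of $\xi,w_2,\dots,w_T$. In these coordinates the rows of the four blocks are linearly independent, so $F_N$ has full row rank.

Assign the value $I$ to every $w_tw_s'$, and the value $U$ to every $\xi w_t'$. Take $U=-h_N\Pi^{-1}$ if block L is present, and $U=I$ otherwise. This point lies in $\ker F_N$. At this point, the derivative of $(w_3-w_2)\xi'$ in direction $b$ is $bU'$, which is injective in $b$. So $G_N$ has rank $p$ somewhere on $\ker F_N$.

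Premultiplying $F_N$ and $G_N$ by $V_{ff}^{-1/2}$, we may assume $F_NV_\zeta F_N'=I$. Then $F_N$ is bounded, by Assumption 1b.

*Step 2: a nondegenerate normal limit.* We have $\hat D_N=G_N(\tilde\zeta)$, where

$$
\tilde\zeta=\zeta_N-\hat V_\zeta F_N'(F_N\hat V_\zeta F_N')^{-1}F_N\zeta_N\in\ker F_N
$$

and $\zeta_N$ is the sample mean. The vector $\zeta_N^*=(I-V_\zeta F_N'F_N)E[\zeta]$ also lies in $\ker F_N$. With $O_N$ an orthonormal basis of this kernel, we can write

$$
\tilde\zeta=\zeta_N^*+N^{-1/2}O_NX_N .
$$

Assumption 1a gives $\hat V_\zeta-V_\zeta\to_p0$ and the Lindeberg condition. Since $\sqrt Nf_N=O_p(1)$,

$$
X_N=O_N'(I-V_\zeta F_N'F_N)\sqrt N(\zeta_N-E[\zeta])+o_p(1).
$$

Pass to a subsequence along which $V_\zeta$, $F_N$ and $O_N$ converge and $\sqrt NE[f]\to\mu$, where $\|\mu\|^2=\delta$. Then $(\sqrt Nf_N,X_N)\to_d(\mu+Z,X)$, which is jointly normal with $Z\sim N(0,I_k)$.

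The vectors $X$ and $Z$ are independent, because $(I-V_\zeta F_N'F_N)V_\zeta F_N'=0$. The covariance matrix of $X$ is nonsingular, because the limit of $V_\zeta$ is nonsingular and $O_N'(I-V_\zeta F_N'F_N)O_N=I$.

*Step 3: convergence of the projection.* For a nonrandom argument $a$, write $G=G_N(\zeta_N^*+N^{-1/2}O_Na)$ and define

$$
\Psi_N(a)=G\operatorname{adj}(G'G)G'=\det(G'G)\,P_G .
$$

This is a matrix polynomial in $a$ of degree at most $2p$, with positive semidefinite values. By Step 1 it is not identically zero. Divide it by the norm of its coefficient vector. Along a further subsequence the coefficients converge to those of a nonzero polynomial $\Psi$, whose values are again positive semidefinite.

Thus $\operatorname{tr}\Psi$ is a nonzero polynomial, and $\operatorname{tr}\Psi(X)>0$ almost surely because $X$ has a density. It follows that $\hat D_N$ has rank $p$ with probability tending to one. Jointly with $\sqrt Nf_N$,

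$$
P_{\hat D_N}=\frac{p\,\Psi_N(X_N)}{\operatorname{tr}\Psi_N(X_N)}\ \to_d\ P=\frac{p\,\Psi(X)}{\operatorname{tr}\Psi(X)} .
$$

The limit $P$ is an orthogonal projection of rank $p$, and it is independent of $Z$.

*Step 4: conclusion.* Because $\hat V_{ff}\to_pI$, the projection in the KLM statistic differs from $P_{\hat D_N}$ by $o_p(1)$. This is seen by applying $\hat V_{ff}^{-1/2}$ to an orthonormal basis of the range of $\hat D_N$. So $\mathrm{KLM}\to_d\|P(\mu+Z)\|^2$. By (9), $(I-P_{\hat D_N})\sqrt NE[f]\to_p0$, and hence $P\mu=\mu$ almost surely. Conditionally on $P$, the limit is $\chi^2(\delta,p)$. ∎

### Proof of Theorem 3

Apply Lemma 1 with $b_N=0$. ∎

### Proof of Theorem 4

If block L is present, extend $J$, $H$ and $\Lambda$ by zeros in that block. Write $\Pi=I-\Theta_N^*$. Assumption 3 gives $h_N\Pi^{-1}=o(N^{-1/4})$. Define

$$
\rho_N=\|C_N\|+\|S_N\|^2+N^{-1/2}.
$$

Then $\rho_N\to0$, and both $\|B_N\|$ and $N^{-1/4}$ are $O(\rho_N^{1/2})$.

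*Step 1: the covariance matrix.* The coefficients of $f$ in $\zeta$ are bounded, so $V_{ff}=O(1)$ and $\hat V_{ff}-V_{ff}\to_p0$. Up to an error that vanishes in mean square, $f$ is obtained by setting $w_t=v+u_t$ and dropping the second term of $f^{\rm L}$. A linear combination $a'f$ then takes the form

$$
\sum_{s<t}u_t'U_{ts}u_s+\sum_tu_t'(U_t\xi+U_t^\circ v)+\xi'U_0v .
$$

By Assumption 2a, all summands are uncorrelated. The variance is therefore at least a positive constant times

$$
\sum_{s<t}\|U_{ts}\|^2+\sum_tE\|U_t\xi+U_t^\circ v\|^2 .
$$

The array $(U_{ts})$ is a fixed injective linear function of the robust part of $a$, and $(U_t^\circ)$ is linear in that part. The array $(U_t)$ is a fixed injective linear function of the rest of $a$. If the variance tends to zero, then the robust part of $a$ tends to zero, and since $E[\xi\xi']=I$, so does the rest. Hence $V_{ff}^{-1}=O(1)$.

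The same decomposition shows that the covariance between the robust and the other blocks is $O(\|E[v\xi']\|)+o(1)$. It also shows that the covariance matrix of blocks (I, R, S) converges. Under Assumption 3,

$$
E[v\xi']=\big(K_N'-E[\Delta y_2\Delta y_2']\big)h_N\to0,
$$

so $\Gamma=0$.

*Step 2: the mean.* We claim that

$$
E[f]=J(C_N)+\Lambda(S_N^2)+o(\rho_N). \tag{10}
$$

In blocks (I, R, S), replacing $(J_N,H_N)$ by $(J,H)$ costs $o(N^{-1/4}\|B_N\|)=o(\rho_N)$. The terms of $H(B_N,B_N)$ that involve $C_N$ are $o(\|C_N\|)$. Theorem 2a then gives (10). In block L, we have $E[e_3\Delta y_2']=B_NK_N$, so $E[f^{\rm L}]=h_N\Pi^{-1}B_NK_N=o(\rho_N)$.

By Theorem 2b, the linear map $(C,Q)\mapsto J(C)+\Lambda(Q)$ is injective for $C\in\mathcal A^\perp$ and symmetric $Q$. Also $\|S^2\|\asymp\|S\|^2$ for symmetric $S$. Hence

$$
\|E[f]\|+N^{-1/2}\asymp\rho_N,\qquad f_N=O_p(\rho_N).
$$

With Step 1, this proves the first claim of part a. If $\Gamma=0$, block I of $J$ is zero. The leading term of (10) then lies in the robust blocks, and $V_{ff}$ is asymptotically block diagonal. This proves the second claim.

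*Step 3: the Jacobian.* We claim that, uniformly in $b$,

$$
\hat D_N[b]=J(b)+2H(A(S_N),b)+o_p(\rho_N^{1/2})\|b\|. \tag{11}
$$

The matrix $\hat D_N$ is the derivative $q$ evaluated at

$$
\tilde\zeta=\zeta_N-\hat V_{\zeta f}\hat V_{ff}^{-1}f_N=E[\zeta]+O_p(\rho_N).
$$

In blocks (I, R, S) this gives $\hat D_N[b]=J_N(b)+2H_N(B_N,b)+O_p(\rho_N)\|b\|$, which implies (11).

For block L, write $f^{\rm L}=h_N(y_2\Delta y_2'+\Pi^{-1}\Delta y_3\Delta y_2')$. Its derivative is

$$
q^{\rm L}[b]=-h_N\Pi^{-1}\,b\,\Pi^{-1}\Delta y_3\Delta y_2' .
$$

The Lev condition at $\Theta_0$ says that $E[\Delta y_3\Delta y_2']=-(\Pi-B_N)K_N$. So $\Pi^{-1}\Delta y_3\Delta y_2'$, evaluated at $\tilde\zeta$, is

$$
O_p\big(1+N^{1/4}\|B_N\|+N^{1/4}\rho_N\big)=O_p(N^{1/4}\rho_N^{1/2}).
$$

Since $h_N\Pi^{-1}=o(N^{-1/4})$, (11) holds in block L too.

Now take $b_N=C_N+A(S_N)/2$, which is $O(\rho_N^{1/2})$. From (10), (11) and Theorem 2a,

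$$
\hat D_N[b_N]=E[f]+o_p(\rho_N). \tag{12}
$$

*Step 4: part b.* If $\delta_N\to\infty$, both $f_N$ and $\hat D_N[b_N]$ equal $E[f]+o_p(\|E[f]\|)$. Moreover,

$$
N\frac{(f_N'\hat V_{ff}^{-1}\hat D_N[b_N])^2}{\hat D_N[b_N]'\hat V_{ff}^{-1}\hat D_N[b_N]}\ \le\ \mathrm{KLM}\ \le\ Nf_N'\hat V_{ff}^{-1}f_N .
$$

Both bounds are $\delta_N(1+o_p(1))$.

*Step 5: part c.* Now $\rho_N\asymp N^{-1/2}$, so (12) implies (9). Under Assumption 1b, Lemma 1 finishes the proof.

Suppose instead that $N^{1/4}S_N\to S^*\succ0$. By (11),

$$
\hat D_N[C]\to_pJ(C)\quad(C\in\mathcal A^\perp),\qquad
N^{1/4}\hat D_N[A(S)]\to_p\Lambda(S^*S+SS^*).
$$

The map $S\mapsto S^*S+SS^*$ is a bijection of the symmetric matrices. So the rescaled $\hat D_N$ converges to a matrix of rank $m^2$ with range

$$
\mathcal L=\operatorname{range}J\oplus\operatorname{range}\Lambda .
$$

Along any subsequence with $V_{ff}\to V$ and $\sqrt NE[f]\to\mu$, we obtain

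$$
\mathrm{KLM}=\big\|P_{V^{-1/2}\mathcal L}V^{-1/2}\sqrt Nf_N\big\|^2+o_p(1). \tag{13}
$$

By (10), $\mu\in\mathcal L$. The central limit theorem gives the limit $\chi^2(\delta,m^2)$. ∎

### Proof of Corollary 1

A nonsingular linear transformation of $y_t$ leaves $\delta_N$ unchanged, so take $\Sigma=W=I$. Then $S_N=B_+$, $C_N=B_-$ and $\Gamma=0$.

The robust moments are a surjective linear function of the array $(w_tw_s')_{s<t}$. Its kernel consists of the arrays whose entries all equal one symmetric matrix. Their limiting covariance matrix is that of the same function of $(u_tu_s')_{s<t}$, an array whose limiting covariance matrix is the identity. By (10), their mean is, up to $o(\rho_N)$, the image of the array $(B_-+(s-2)B_+^2)_{s<t}$.

Up to $o(\rho_N^2)$, therefore, $\delta_N^{rob}/N$ is the squared distance of this array from the kernel:

$$
n_T\|B_-\|^2+\|B_+^2\|^2\sum_{s<t}(s-\bar s)^2 .
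$$

Over the $n_T$ pairs, $s-2$ takes the value $j$ exactly $T-2-j$ times. Its mean is $(T-3)/3$ and its variance is $T(T-3)/18$, so the sum equals $c_T$. Theorem 4a completes the proof. ∎

### Proof of Corollary 2

Here $\|C_N\|\asymp N^{-a}$, so Theorem 4a and 4b give the claims for AS⁺ and Sys⁺.

Without block S, Theorem 2d and the bound on $E[f^{\rm L}]$ in Step 2 give $E[f]=o(N^{-1/4-a})+O(N^{-2a})$. By Step 1, $\delta_N$ is bounded. Along subsequences, GMM-AR then has a non-central $\chi^2$ limit, which puts positive mass below the KLM critical value. Since $\mathrm{KLM}\le\text{GMM-AR}$, the rejection probability stays away from one. If $a>1/4$, then $\delta_N\to0$, and under Assumption 1b Lemma 1 applies with $b_N=0$. ∎

### Proof of Theorem 5

We use the standard method of least favorable submodels and limit experiments; see Choi et al. (1996) and van der Vaart (1998, Chapters 15 and 25).

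*Step 1: Assumption 3 holds along every $\Theta_N(\eta)$.* This step concerns Sys⁺ only. With $\bar\Pi=I-\bar\Theta$,

$$
I-\Theta_N(\eta)=\bar\Pi+N^{-1/4}A(S)+o(N^{-1/4}).
$$

Let $L$ and $R$ be orthonormal bases of the left and right null spaces of $\bar\Pi$. In singular vector coordinates of $\bar\Pi$, the Schur complement of the nonsingular block is $N^{-1/4}(L'\Sigma WSW'R+o(1))$. So the inverse is $O(N^{1/4})$ if and only if $L'\Sigma WSW'R$ is nonsingular.

The span of $L$ contains that of $W$. The condition therefore says that the two spans coincide and that $W'R$ is nonsingular, which is (3). It does not depend on $S\succ0$. Since it holds for $S^*$, it holds for all $S\succ0$.

*Step 2: the distributions.* By (10),

$$
\sqrt NE[f(\Theta_N(\eta))]\to\mu(\eta)=J(C)+\Lambda(S^2)\in\mathcal L .
$$

For AS⁺, $V_{ff}$ has a limit $V$. For Sys⁺ we argue along subsequences on which it has one. In that case $V$ is block diagonal and $\mathcal L$ lies in the robust blocks, whose covariance matrix converges. So $V^{-1}\mu$ does not depend on the subsequence when $\mu\in\mathcal L$. In particular, $\delta_N\to\delta=\mu(\eta^*)'V^{-1}\mu(\eta^*)$.

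Fix $\eta$ and write $f^\eta=f(\Theta_N(\eta))$. Let $\psi$ be $f^\eta1\{\|f^\eta\|\le N^{1/4}\}$ minus its mean. The coefficients of $f^\eta-f(\Theta_N^*)$ in $\zeta$ tend to zero. By uniform integrability, $\psi-f(\Theta_N^*)\to0$ in mean square, and $E[\psi f^{\eta\prime}]\to V$. Define

$$
\frac{dQ_{N,\eta}}{dP_N}=1-E[f^\eta]'\big(E[\psi f^{\eta\prime}]\big)^{-1}\psi .
$$

The right side has mean one and equals $1+O(N^{-1/4})$ uniformly, so it is a density for large $N$. By construction, $f^\eta$ has mean zero under $Q_{N,\eta}$. Under the same distribution, the mean of $\sqrt Nf(\Theta_N^*)$ tends to $\mu(\eta^*)-\mu(\eta)$, and the covariance matrix of $f(\Theta_N^*)$ tends to $V$.

*Step 3: the limit experiment.* Let $O$ be an orthonormal basis of $V^{-1/2}\mathcal L$, and put

$$
Y_N=O'V^{-1/2}\sqrt Nf_N(\Theta_N^*),\qquad \nu_0=O'V^{-1/2}\mu(\eta^*),\qquad \nu(\eta)=\nu_0-O'V^{-1/2}\mu(\eta).
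$$

Then $\delta=\|\nu_0\|^2$ and $\delta(\eta)=\|\nu(\eta)\|^2$. Under $P_N$, $Y_N\to_dY\sim N(\nu_0,I_{m^2})$. A second-order expansion of the logarithm shows that the sample log likelihood ratio of $Q_{N,\eta}$ to $P_N$ is

$$
(\nu(\eta)-\nu_0)'(Y_N-\nu_0)-\tfrac12\|\nu(\eta)-\nu_0\|^2+o_p(1).
$$

The two sequences are thus mutually contiguous. By Le Cam's third lemma, $Y_N\to_dN(\nu(\eta),I)$ under $Q_{N,\eta}$. By (13) and contiguity, $\mathrm{KLM}=\|Y_N\|^2+o_p(1)$ under both. This proves part a.

As $S$ ranges over the positive definite matrices, so does $S^2$. Hence the values $\nu(\eta)$ form an open subset of $\mathbb R^{m^2}$, and it contains $\nu(\eta^*)=0$.

*Step 4: the bounds.* From any subsequence, extract a further one along which $(\phi_N,Y_N)\to_d(\phi,Y)$ under $P_N$. Let $\beta(\nu)$ be the power of the test $E[\phi\mid Y]$ when $Y\sim N(\nu,I)$. The function $\beta$ is real analytic. The likelihood ratios are uniformly integrable, because they and their limits have mean one. Therefore

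$$
E_{P_N}\phi_N\to\beta(\nu_0),\qquad E_{Q_{N,\eta}}\phi_N\to\beta(\nu(\eta))\quad\text{for every }\eta .
$$

In particular $\beta(0)\le\alpha$, and the Neyman–Pearson lemma gives part b.

Under (i), $\beta(0)=\alpha$ and $\beta'(0)=0$. Among tests with these two properties, the one that rejects for large $|Y|$ maximizes the power at every $\nu\ne0$ (Lehmann and Romano, 2005, Section 4.2).

Under (ii), $\beta$ is invariant under orthogonal transformations near zero, and hence everywhere by analyticity. So $\beta(\nu)$ is the power against the uniform mixture over the sphere of radius $\|\nu\|$. The likelihood ratio of this mixture to $N(0,I)$ increases in $\|Y\|$. By the Neyman–Pearson lemma, $\beta(\nu)$ is at most the power of the level $\alpha$ test that rejects for large $\|Y\|^2$.

In both cases the bound is the limiting power of the KLM test. ∎

### Proof of Theorem 6

Rescale the data so that $\sigma=1$. Write $h=h_N$, $\epsilon=1-\theta$ and $\ell=h/\epsilon$. At $\theta_N^*$ we have $\epsilon=\kappa N^{-1/4}$, $h=O(N^{-3/8})$ and $\ell=O(N^{-1/8})$.

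*Step 1: coordinates.* Since $w_t=\Delta y_t+\epsilon z_{t-1}$, the $n_T$-vector $M=(w_tw_s)_{s<t}$ can be written as

$$
M=M_0+\epsilon M_1+\epsilon^2M_2,\qquad M_0=(\Delta y_t\Delta y_s)_{s<t},\quad M_2=(z_{t-1}z_{s-1})_{s<t}.
$$

A bar denotes the average over pairs. Let $O$ be an orthonormal basis of the vectors in $\mathbb R^{n_T}$ that sum to zero. By Theorem 1 and one more nonsingular transformation, we may take the Sys moments to be $f=(g',a_2,\dots,a_T)'$, where

$$
g=O'M,\qquad a_t=\xi w_t+\ell\bar M .
$$

*Step 2: means.* We have $E[\Delta y_t\Delta y_s]=1\{t=s\}+o(N^{-1/2})$. So the elements of $E[M_0]$, $E[M_1]$ and $E[M_2]$ equal $0$, $1$ and $s-2$, each up to $o(N^{-1/2})$. Moreover, $E[\xi\Delta y_t]=\theta_0^{t-2}E[\xi v]$ and $E[\xi v]=h(K_N-E[\Delta y_2^2])$. It follows that

$$
\sqrt NE[g]\to\mu=\kappa^2O'(s-2)_{s<t},\qquad \|\mu\|^2=\delta,\qquad E[a_t]=h(K+o(1)).
$$

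Consequently,

$$
\sqrt Nf_N=O_p(N^{1/8}),\qquad \ell\sqrt Na_{t,N}\to_p\frac{\lambda K}{\kappa}=\frac{\gamma}{T-1}. \tag{14}
$$

*Step 3: covariances.* Replacing $w_t$ and $\Delta y_t$ by $u_t$ changes $f$ and $\bar M_0$ by $O(N^{-1/4})$ in $L^2$. It therefore changes their sample covariances by $O_p(N^{-1/4})$. The variables $u_tu_s$ ($s<t$) and $\xi u_t$ are orthonormal, and by independence they have bounded fourth moments. Since $\ell^2=O(N^{-1/4})$,

$$
\hat V_{ff}=I+O_p(N^{-1/4}),\qquad \hat V_{\bar M_0g}=O_p(N^{-1/4}),\qquad \hat V_{\bar M_0a_t}=\frac{\ell}{n_T}+O_p(N^{-1/4}). \tag{15}
$$

Also $(\sqrt Ng_N,\sqrt N\bar M_{0,N})\to_d(\mu+Z,\ n_T^{-1/2}Z_0)$, with $Z$ and $Z_0$ independent and standard normal.

For a quadratic form $j$ in $x$, put $\langle j\rangle=j_N-\hat V_{jf}\hat V_{ff}^{-1}f_N$. This operation is linear, $\langle f\rangle=0$ and $\hat D_N=\langle\partial f/\partial\epsilon\rangle$. If $j$ has bounded coefficients, then $\langle j\rangle=E[j]+O_p(N^{-3/8})$. By (14) and (15), jointly with $\sqrt Ng_N$,

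$$
X_N=\sqrt N\langle\bar M_0\rangle\ \to_d\ X=\frac{Z_0}{\sqrt{n_T}}-\frac{\gamma}{n_T}.
$$

*Step 4: the Jacobian.* Put $d=\epsilon\sqrt N\hat D_N$. Its $g$ part is

$$
d_g=\sqrt N\,O'\big(\epsilon\langle M_1\rangle+2\epsilon^2\langle M_2\rangle\big)=2\mu+o_p(1).
$$

For the other part, differentiation gives

$$
\epsilon\,\partial a_t/\partial\epsilon=\epsilon\,\xi z_{t-1}-\ell\bar M_0+\ell\epsilon^2\bar M_2 .
$$

From $\langle a_t\rangle=0$ and $\langle\bar M\rangle=\epsilon(1+o_p(1))$, we get $\langle\xi w_t\rangle=-h(1+o_p(1))$. Since $z_{t-1}=\sum_{j=2}^{t-1}\theta^{t-1-j}w_j$, this gives $\langle\xi z_{t-1}\rangle=-h(t-2+o_p(1))$. Using $\epsilon\sqrt Nh=\ell\kappa^2$ and $E[\bar M_2]\to(T-3)/3$, we obtain

$$
d_{a_t}=-\ell\Big\{X_N+\kappa^2\Big(t-2-\frac{T-3}3\Big)+o_p(1)\Big\}.
$$

*Step 5: the statistic.* The average of $t-2-(T-3)/3$ over $t=2,\dots,T$ is $T/6$. By (14) and (15), $d'\hat V_{ff}^{-1}d\to_p4\delta$ and

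$$
d'\hat V_{ff}^{-1}\sqrt Nf_N=d'\sqrt Nf_N+O_p(N^{-1/8})\ \to_d\ 2\mu'(\mu+Z)-\gamma\Big(X+\frac{\kappa^2T}6\Big).
$$

Dividing by $2\sqrt\delta$ gives the stated normal variable $Y$.

The exponential rate at which the tail of $Y^2$ decays determines the variance of $Y$. So $Y^2\sim\chi^2(\delta,1)$ forces $\gamma=0$, and the converse is immediate. Finally, if $K\ne0$ and $\sqrt Nh\to\infty$, then $|\sqrt Na_{t,N}|\to_p\infty$, and GMM-AR diverges by (15). ∎
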